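# Exponential Slowdown and Speedup of the Distributed Heavy-Ball Nash Equilibrium Algorithm over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether momentum accelerates the distributed heavy-ball Nash equilibrium algorithm of Nguyen, Nguyen and Nedić. We consider smooth, diagonally dominant games with $m\ge6$ agents and bounded condition number. The agents communicate over strongly connected time-varying digraphs, with row-stochastic weights of at least $w\le1/3$ on all links and self-loops. For fixed $w$ and a fixed common momentum $0\le\beta<\beta_*=(1-\sqrt{1-w})^2$, we prove that the worst-case time constant under the best step-sizes is $\Theta(r^{-m})$, where $r$ is the larger root of $r^2-(w+\beta)r+\beta$. Since $r<w$ for $\beta>0$, momentum costs a factor exponential in $m$. We also show that the range of momenta that is safe on all such networks ends at $\beta_*\big(1+\pi^2/(m^2\sqrt{1-w})+O(m^{-3})\big)$. On individual networks the effect can have either sign. For each $\beta\in(0,1/20)$, we construct networks with smallest weight of order $1/m$ on which this momentum reduces an exponential time constant to $O(m^2)$, and others on which it does the reverse.

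## I. Introduction

In distributed Nash equilibrium (NE) seeking, agents estimate their competitors' actions by averaging over a network and improve their own actions by gradient steps. Geometric convergence is known for balanced time-varying graphs [3], for fixed unbalanced digraphs [4], and for time-varying digraphs with row-stochastic weights [2]. For a method without momentum, reference [5] uses diagonal dominance and a block-maximum norm to obtain step-sizes that do not depend on the digraph.

Nguyen, Nguyen and Nedić [1] add Polyak's heavy-ball term [6] to the method of [2]. Their algorithm, **DNE-HB**, halves the iteration count in their experiments. Their theorem gives geometric convergence, but its rate bound does not improve with momentum. It also forces the momentum below a network constant $\sigma\le1/m$, which can be exponentially small. This suggests a question: *on the networks allowed in [1], how much can momentum help or hurt, and how much momentum is safe?*

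Limits on acceleration are known for the centralized heavy-ball method [7] and for time-varying undirected networks [8]. Second-order consensus on switching digraphs has been established under conditions of critical-damping type; see, e.g., [9]. In our notation, such a condition corresponds to $\beta\le\beta_*$. Without momentum, bounds of the form $w^{-O(m)}$ are standard, and they also underlie recent row-stochastic methods [10]. Exponential lower bounds for first-order dynamics are obtained in [11], [12] by rotating the agents through a fixed graph, and we borrow this device. Reference [13] shows that mixing times on digraphs can be sensitive to laziness. To our knowledge, no earlier work determines how momentum changes the worst-case exponent, or how far beyond critical damping the model of [1] remains stable.

**Contributions.** For the games and networks of Assumptions 1 and 2, we prove the following.

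1. DNE-HB converges geometrically for explicit ranges of non-identical step-sizes and momenta. For fixed $w$, these ranges do not vanish as $m$ grows (Theorem 1). The proof rests on a comparison principle that remains valid for slightly underdamped agents.
2. For $m\ge6$ and a common momentum $\beta<\beta_*$, we determine the growth in $m$ of the worst-case time constant up to constant factors. We also locate the momentum limit up to a relative error $O(m^{-3})$ (Theorem 2).
3. An arbitrarily small fixed momentum can change an exponential time constant into a quadratic one, and conversely (Theorem 3). The exponential bounds hold for all step-sizes, so the speedup cannot be reproduced by tuning the method without momentum.

Sections II and III describe the game and the algorithm. Section IV proves convergence, and Section V determines the effect of momentum. Section VI evaluates the bounds, and Section VII concludes.

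**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the $i$-th unit vector of $\mathbb R^m$. The norm $\|\cdot\|$ is Euclidean. Inequalities between vectors or matrices are entrywise.

## II. Problem Formulation

There are $m\ge2$ agents. Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x_i,x_{-i})$. A profile $x^*$ is an NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$.

**Assumption 1.** Each $J_i(\cdot,x_{-i})$ is $\mu$-strongly convex with an $L_1$-Lipschitz gradient. Each $\nabla_iJ_i(x_i,\cdot)$ is $L_2$-Lipschitz. Moreover, $\mu_0:=\mu-\sqrt{m-1}\,L_2>0$.

Define the condition number $\kappa=L_1/\mu_0\ge1$, and let $T_i(x)=x_i-\nabla_iJ_i(x)/L_1$. This gradient step contracts in $x_i$ with factor $1-\mu/L_1$, and it is $(L_2/L_1)$-Lipschitz in $x_{-i}$. Hence
$$\|T_i(x)-T_i(y)\|\le(1-1/\kappa)\max_l\|x_l-y_l\|.\tag{1}$$
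Thus $(T_1,\dots,T_m)$ has a unique fixed point, which is the unique NE $x^*$. This use of the block-maximum norm follows [5].

**Remark 1.** Theorem 1 of [1] assumes a $\mu$-strongly monotone game with $\sqrt2L_2<\sigma\mu$, where $\sigma\le1/m$. Every game covered there therefore satisfies Assumption 1.

## III. Distributed Nash Equilibrium Seeking

A *network* is a sequence of digraphs $\mathbb G_k$ on $[m]$ with weight matrices $W_k$. Agent $j$ *listens to* agent $l$ at time $k$ if $(l,j)$ is a link of $\mathbb G_k$.

**Assumption 2.** Each $\mathbb G_k$ is strongly connected and contains all self-loops. Each $W_k$ is row-stochastic, with $[W_k]_{jl}\ge w$ if $j$ listens to $l$ and $[W_k]_{jl}=0$ otherwise. Here $0<w\le1/3$.

This is the network model of [1]. The restriction on $w$ is mild, since $w$ can always be decreased, and $w>1/3$ would force every graph to be a directed cycle.

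Agent $j$ stores $z_j^k=(z_{j1}^k,\dots,z_{jm}^k)$. The block $z_{jj}^k$ is its action, and the other blocks estimate the other agents' actions.

**Algorithm 1: DNE-HB [1].** Agent $j$ selects $\alpha_j>0$, $\beta_j\ge0$ and arbitrary $z_j^{-1},z_j^0$. For $k\ge0$ it computes $v_j^k=\sum_l[W_k]_{jl}z_l^k$ and sets
$$
\begin{aligned}
z_{jj}^{k+1}&=v_{jj}^k-\alpha_j\nabla_jJ_j(v_j^k)+\beta_j(z_{jj}^k-z_{jj}^{k-1}),\\
z_{ji}^{k+1}&=v_{ji}^k+\beta_j(z_{ji}^k-z_{ji}^{k-1}),\qquad i\ne j.
\end{aligned}
$$

Let $\bar\alpha=\max_j\alpha_j$, $\underline\alpha=\min_j\alpha_j$, $\bar\beta=\max_j\beta_j$ and $\boldsymbol\beta=\mathrm{Diag}(\beta_1,\dots,\beta_m)$. As in [1], convergence concerns both actions and estimates. Define
$$E_k=\max_{i,j}\|z_{ji}^k-x_i^*\|,\qquad \bar E=\max\{E_{-1},E_0\}.$$
We measure speed by the *time constant*
$$\mathcal T=\sup\ \frac1{\bar E}\sum_{k\ge0}E_k,$$
where the supremum is over initializations with $\bar E>0$. Any guarantee $E_k\le C\lambda^k\bar E$ with $\lambda<1$ implies $\mathcal T\le C/(1-\lambda)$.

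Two worst-case quantities make our question precise.

- For a given game and a common momentum $\beta$, let $\mathcal T^\star(w,\beta)=\inf_\alpha\sup_{\{W_k\}}\mathcal T$. The infimum is over step-sizes, and the supremum is over networks satisfying Assumption 2.
- Call $b\ge0$ *safe* if every $m$-agent game satisfying Assumption 1 admits step-sizes for which $E_k\to0$ for all such networks, all initializations and all momenta in $[0,b]$. The *momentum limit* $\hat\beta_m(w)$ is the supremum of the safe values.

## IV. Geometric Convergence of DNE-HB

### A. Preliminaries

For $0<a\le1/3$ and $\beta\ge0$, consider the recurrence
$$u_{t+1}=(a+\beta)u_t-\beta u_{t-1}.\tag{2}$$
It describes an agent with self-weight $a$ whose neighbors report zero. Let $g_t(a,\beta)$ be the solution with $g_{-1}=g_0=1$, and let $h_t(a,\beta)$ be the solution with $h_{-1}=0$, $h_0=1$. For $t\ge0$,
$$g_t=h_t-\beta h_{t-1}=h_{t+1}+(1-a-\beta)h_t.\tag{3}$$
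For $4\le\ell\le\infty$, define
$$b_\ell(a)=\Big(\cos\tfrac\pi\ell-\sqrt{\cos^2\tfrac\pi\ell-a}\Big)^2 .$$
This is the solution $\beta\in(0,a]$ of $a+\beta=2\sqrt\beta\cos(\pi/\ell)$. It increases with $a$ and decreases with $\ell$. We write $\beta_*=b_\infty(w)=(1-\sqrt{1-w})^2$.

If $\beta\le b_\infty(a)$, the characteristic roots $r\ge r_-\ge0$ of (2) are real and $0<r\le a$. In this case,
$$h_t=\sum_{s=0}^t r^{t-s}r_-^s,\qquad g_t\ge h_t-r_-h_{t-1}=r^t.\tag{4}$$

**Lemma 1.** If $\beta\le b_{m+2}(a)$, then $0<g_{t+1}\le ag_t$ for $0\le t\le m-1$, and $\beta(1-a)<a^2$.

*Proof.* For $\beta\le b_\infty(a)$, positivity follows from (4). Otherwise $a+\beta=2\sqrt\beta\cos\theta$ with $0<\theta\le\pi/(m+2)$, and
$$h_t=\beta^{t/2}\,\frac{\sin((t+1)\theta)}{\sin\theta}.$$
Then $h_0,\dots,h_m>0$ and $h_{m+1}\ge0$, so (3) gives $g_0,\dots,g_m>0$. In both cases, induction gives $g_{t+1}=ag_t+\beta(g_t-g_{t-1})\le ag_t$. The last claim is the inequality $g_2>0$. ∎

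For matrices $A_k$ and a sequence $u^k\in\mathbb R^m$, let
$$(\mathcal L_Au)^k=u^{k+1}-A_ku^k-\boldsymbol\beta(u^k-u^{k-1}).$$
Let $G(k,s)$ be the matrix solution of $(\mathcal L_AG(\cdot,s))^k=0$ for $k\ge s$, with $G(s,s)=I$ and $G(k,s)=0$ for $k<s$. By linearity, every sequence $u$ satisfies, for $k\ge s\ge0$,
$$u^k=G(k,s)u^s-G(k,s+1)\boldsymbol\beta u^{s-1}+\sum_{t=s}^{k-1}G(k,t+1)(\mathcal L_Au)^t.\tag{5}$$
We call $\mathcal L_A$ *order-preserving* if
$$G(k,s)\ge G(k,s+1)\boldsymbol\beta\ge0\qquad\text{for all }k\ge s\ge0.$$

In this section, $\epsilon_i:=\alpha_iL_1\in(0,1)$. We write $\mathcal L_0$ for the operator with $A_k=W_k$, and $\mathcal L_i$ for the operator with $A_k=(I-\epsilon_i\mathbf e_i\mathbf e_i^{\mathsf T})W_k$. The matrix solution for $\mathcal L_i$ is $G_i$. Note that
$$(\mathcal L_iu)^k=(\mathcal L_0u)^k+\epsilon_i[W_ku^k]_i\,\mathbf e_i,\qquad \mathcal L_i\mathbf 1=\epsilon_i\mathbf e_i.\tag{6}$$

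**Lemma 2.** Let $\mathcal L_i$ be order-preserving and $\bar\beta\le1/2$.

(a) If $u^0\ge0$, $u^0\ge u^{-1}$ and $(\mathcal L_iu)^t\ge0$ for $0\le t<k$, then $u^k\ge0$.

(b) We have $G_i(k,s)\mathbf 1\le2\cdot\mathbf 1$ and $\epsilon_i\sum_{s=1}^kG_i(k,s)\mathbf e_i\le\mathbf 1$.

*Proof.* For (a), relation (5) gives
$$u^k\ge[G_i(k,0)-G_i(k,1)\boldsymbol\beta]u^0+G_i(k,1)\boldsymbol\beta(u^0-u^{-1})\ge0.$$
For (b), apply (5) to $u\equiv\mathbf 1$:
$$\mathbf 1=[G_i(k,s)-G_i(k,s+1)\boldsymbol\beta]\mathbf 1+\epsilon_i\sum_{t>s}G_i(k,t)\mathbf e_i.$$
Both terms are nonnegative, so each is at most $\mathbf 1$. Taking $s=0$ gives the second bound. We also get $G_i(k,s)\mathbf 1\le\mathbf 1+\frac12G_i(k,s+1)\mathbf 1$, and downward induction on $s$ gives the first bound. ∎

When $\beta>b_\infty(a)$, the solutions of (2) eventually change sign. The next lemma uses the standard fact that information reaches every agent in $m-1$ steps. Under the condition of Lemma 1, this happens before the sign change.

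**Lemma 3.** Let Assumption 2 hold, and let $A_k\ge\varsigma W_k$ for all $k$, where $0<\varsigma\le1$. Put $a=\varsigma w$, and suppose that $\bar\beta\le b_{m+2}(a)$. For every $s\ge0$ and $j\in[m]$, there is a sequence $\psi$ with
$$\psi^{s-1}=0,\qquad\psi^s=\mathbf e_j,\qquad0\le\psi^{s+t}\le a^t\mathbf 1,$$
whose residuals $p^t=-(\mathcal L_A\psi)^{s+t}$, $t\ge0$, satisfy
$$p^t\ge0,\qquad p^0\ge\beta_j\mathbf e_j,\qquad p^{m-1}\ge\tfrac\varsigma3\,g_{m-1}(a,\bar\beta)\mathbf 1.$$

*Proof.* Let $S_0=\{j\}$, and let $S_{t+1}$ be the set of agents that listen to a member of $S_t$ at time $s+t$. By Assumption 2, these sets increase, and $S_t=[m]$ for $t\ge m-1$.

Write $g_t=g_t(a,\bar\beta)$. Put $c_t=g_t$ for $t\le m-1$ and $c_t=ac_{t-1}$ for $t\ge m$. By Lemma 1, $c_t$ is nonincreasing, and $0<c_t\le a^t$ for $t\ge0$. Let $\psi^{s+t}$ equal $c_t$ on $S_t$ and zero elsewhere.

The momentum term $\beta_l(\psi_l^{s+t}-\psi_l^{s+t-1})$ vanishes for $l\notin S_t$. For $l\in S_t$, it is at least $\bar\beta(c_t-c_{t-1})$. For $t=0$ and $l=j$, it equals $\beta_j$.

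Suppose first that $t\le m-2$. Then:

- for $l\in S_t$, we have $p_l^t\ge ag_t+\bar\beta(g_t-g_{t-1})-g_{t+1}=0$;
- for $l\in S_{t+1}\setminus S_t$, we have $p_l^t\ge ag_t-g_{t+1}\ge0$;
- for $l\notin S_{t+1}$, we have $p_l^t=[A_{s+t}\psi^{s+t}]_l\ge0$.

Moreover, $p_j^0\ge a+\beta_j-g_1=\beta_j$.

For $t=m-1$, every entry of $p^t$ is at least
$$\varsigma g_{m-1}+\bar\beta(g_{m-1}-g_{m-2})-ag_{m-1}=(\varsigma-2a)g_{m-1}+g_m\ge\tfrac\varsigma3g_{m-1}.$$
For $t\ge m$, every entry is at least $c_{t-1}[a(\varsigma-a)-\bar\beta(1-a)]$. This is nonnegative by Lemma 1, since $\varsigma-a\ge a$. ∎

### B. Convergence Results

Define $\tau_i^k=\sum_{s=1}^kG_i(k,s)\mathbf 1$, so that $\tau_i^{-1}=\tau_i^0=0$ and $\mathcal L_i\tau_i=\mathbf 1$. Let $\bar\tau=\sup_{i,k}\|\tau_i^k\|_\infty\ge1$. This quantity plays the role of the largest mean age of the gradient information held by the agents.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $\bar\beta\le1/2$, that $\mathcal L_1,\dots,\mathcal L_m$ are order-preserving, and that $\bar\tau<\infty$. Then
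$$E_k\le12\lambda^k\bar E\quad\text{with}\quad\lambda=1-\frac1{3\kappa\bar\tau}.$$
In particular, $\mathcal T\le36\kappa\bar\tau$.

*Proof.* Let $M=8\bar E$. For $k\ge-1$, put $P_k=M\lambda^{\max\{k,0\}}$ and $Q_k=M2^{-k-2}$. Since $\lambda\ge2/3$, we have $Q_k\le P_k/2$. It suffices to prove by induction that, for all $k\ge0$,
$$E_k\le\Big(1+\frac1{2\kappa}\Big)P_k-Q_k.\tag{7}$$
Assume (7) at all times $0\le t<k$. At these times, $E_t\le(1+1/\kappa)(P_t-Q_t)$.

Fix $i$ and a unit vector $\xi\in\mathbb R^{n_i}$, and set $d_j^t=\langle\xi,z_{ji}^t-x_i^*\rangle$. We have
$$v_{ii}^t-\alpha_i\nabla_iJ_i(v_i^t)=(1-\epsilon_i)v_{ii}^t+\epsilon_iT_i(v_i^t).$$
Every block of $v_i^t-x^*$ has norm at most $E_t$. Hence Algorithm 1 and (1) give, for $0\le t<k$,
$$(\mathcal L_id)^t=\epsilon_i\langle\xi,T_i(v_i^t)-x_i^*\rangle\mathbf e_i\le\epsilon_i(P_t-Q_t)\mathbf e_i.$$

Let $\phi^t=\mathbf 1+\tau_i^t/(2\kappa\bar\tau)$, whose entries lie in $[1,1+1/(2\kappa)]$. By (6),
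$$(\mathcal L_i(P\phi))^t=P_t\Big(\epsilon_i\mathbf e_i+\frac{\mathbf 1}{2\kappa\bar\tau}-(1-\lambda)\phi^{t+1}\Big)+(P_{t-1}-P_t)\boldsymbol\beta\phi^{t-1}\ge\epsilon_iP_t\mathbf e_i,$$
$$(\mathcal L_i(Q\mathbf 1))^t=Q_t\big(\epsilon_i\mathbf e_i-\tfrac12\mathbf 1+\boldsymbol\beta\mathbf 1\big)\le\epsilon_iQ_t\mathbf e_i.$$
Thus $u^t=P_t\phi^t-Q_t\mathbf 1-d^t$ satisfies $(\mathcal L_iu)^t\ge0$ for $0\le t<k$. Furthermore,
$$u^0\ge(\tfrac34M-\bar E)\mathbf 1\ge0,\qquad u^0-u^{-1}\ge(\tfrac14M-2\bar E)\mathbf 1=0.$$
Lemma 2(a) gives $u^k\ge0$. Since $i$ and $\xi$ were arbitrary, (7) holds at time $k$. ∎

**Proposition 2.** Let Assumption 2 hold, and suppose that
$$\bar\alpha L_1<1,\qquad\bar\beta\le b_{m+2}\big((1-\bar\alpha L_1)w\big).\tag{8}$$
Then $\bar\beta\le1/2$, each $\mathcal L_i$ is order-preserving, and
$$\bar\tau\le\frac{10}{\underline\alpha L_1\,g_{m-1}(w,\bar\beta)}.$$

*Proof.* The first claim follows from $b_\ell(a)\le a$. Apply Lemma 3 to $\mathcal L_i$ with $\varsigma=1-\bar\alpha L_1$. By (5),
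$$G_i(k,s)\mathbf e_j=\psi^k+\sum_{t\ge0}G_i(k,s+t+1)p^t.\tag{9}$$
If $G_i(k,s')\ge0$ for all $s'>s$, the right side is at least $G_i(k,s+1)\beta_j\mathbf e_j\ge0$. Downward induction from $s=k$ shows that $\mathcal L_i$ is order-preserving.

Next apply Lemma 3 to $\mathcal L_0$, with $\varsigma=1$ and $j=i$, and write $g=g_{m-1}(w,\bar\beta)$. By (6), the resulting sequence satisfies
$$-(\mathcal L_i\psi)^{s+t}\ge p^t-\epsilon_iw^t\mathbf e_i.$$
Using (5) for $\mathcal L_i$, we obtain
$$\frac g3\,G_i(k,s+m)\mathbf 1\le G_i(k,s)\mathbf e_i+\epsilon_i\sum_{t\ge0}w^tG_i(k,s+t+1)\mathbf e_i.$$
Sum over $1\le s\le k$. By Lemma 2(b), the right side sums to at most $(1/\epsilon_i+3/2)\mathbf 1$, and the first $m$ terms of $\tau_i^k$ sum to at most $2m\mathbf 1$. Since $m\le3^{m-1}\le1/g$,
$$\|\tau_i^k\|_\infty\le2m+\frac3g\Big(\frac1{\epsilon_i}+\frac32\Big)\le\frac{10}{\epsilon_ig}.\qquad∎$$

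**Theorem 1.** Let Assumptions 1 and 2 hold, and let the step-sizes and momenta satisfy (8). Then, for every initialization and all $k\ge0$,
$$E_k\le12\Big(1-\frac{\underline\alpha\,\mu_0\,g_{m-1}(w,\bar\beta)}{30}\Big)^k\bar E.$$

*Proof.* Combine Propositions 1 and 2. ∎

**Remark 2.** Condition (8) holds for every $m$ if $\bar\alpha L_1<1$ and $\bar\beta\le b_\infty((1-\bar\alpha L_1)w)$. The only network parameter in this condition is $w$. Unlike the conditions of [1], it does not restrict the ratio $\bar\alpha/\underline\alpha$.

## V. The Effect of Momentum

### A. Rotating Networks

From now on, all agents use the same momentum $\beta$. Put $N=m-1$, and call agent $m$ the *hub*. At time $k\ge-1$, agent $\nu\in[N]$ has *age* $j\in[N]$, where $j\equiv\nu+k\pmod N$.

A network is *rotating* if its weights are constant in time when the agents other than the hub are labeled by age. Let $V_{jl}$ be the weight that age $j$ gives to age $l$.

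**Lemma 4.** Let Assumption 1 hold. Suppose that $\mathcal T<\infty$ on a rotating network for some step-sizes. Then there are numbers $\zeta_1,\dots,\zeta_N\in[-\mathcal T,\mathcal T]$, with $\zeta_0:=\zeta_N$, such that
$$\zeta_{j+1}=\sum_lV_{jl}\zeta_l+\beta(\zeta_j-\zeta_{j-1})+1-\beta\tag{10}$$
for every age $j<N$ that does not listen to the hub.

*Proof.* Let $\xi$ be a unit vector. At times $-1$ and $0$, set every agent's $m$-th block to $x_m^*+\xi$, and set all other blocks to their equilibrium values. Then $\bar E=1$.

Let $u_j^k=\langle\xi,z_{\nu m}^k-x_m^*\rangle$, where $\nu$ has age $j$ at time $k$, and let $u_0^k=u_N^k$. For the ages in question,
$$u_{j+1}^{k+1}=\sum_lV_{jl}u_l^k+\beta(u_j^k-u_{j-1}^{k-1}).\tag{11}$$
Set $\zeta_j=\sum_{k\ge0}u_j^k$, and sum (11) over $k\ge0$, using $u_j^0=u_j^{-1}=1$. ∎

### B. Worst-Case Results

For $m\ge6$, define the *wheel* as the following rotating network.

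- Age $j<N$ gives weight $w$ to itself, and weight $(1-w)/2$ to each of the ages $\min\{2j+2,N\}$ and $\min\{2j+3,N\}$. These two weights are added if the ages coincide.
- Age $N$ gives weight $1/3$ to itself, to age $3$ and to the hub.
- The hub gives weight $1/3$ to itself and to ages $1$ and $2$.

Following the listening relation, every agent leads to age $N$. Age $N$ leads to the hub and to ages $1,2,3$. It therefore leads to every age $l\ge4$, because age $\lfloor l/2\rfloor-1$ listens to $l$. Thus the wheel satisfies Assumption 2.

Each agent hears the hub once per period. For the rest of the period, its memory of the hub decays approximately as in (2).

**Proposition 3.** Let Assumption 1 hold, $m\ge6$ and $0\le\beta\le\beta_*$. On the wheel, for all step-sizes,
$$\mathcal T\ge\frac1{6\,h_{m-2}(w,\beta)}.$$

*Proof.* Assume $\mathcal T<\infty$, and take $\zeta$ from Lemma 4. Put $y_j=\zeta_N-\zeta_j$ for $0\le j\le N$, and $y_j=0$ for $j>N$. Then $y_0=y_N=0$. For $1\le j<N$, relation (10) becomes
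$$y_{j+1}=(w+\beta)y_j-\beta y_{j-1}+f_j-(1-\beta),\qquad f_j=\tfrac{1-w}2(y_{2j+2}+y_{2j+3}).\tag{12}$$
Consequently, for $1\le j\le N$,
$$y_j=h_{j-1}y_1+\sum_{l=1}^{j-1}h_{j-1-l}\big(f_l-(1-\beta)\big).\tag{13}$$

Let $Y=\max_{1\le j\le N}y_j/h_{j-1}\ge0$. By (4), the sequence $h_t/r^t$ is nondecreasing and at most $t+1$. Since $r\le1/3$,
$$\sum_{l=1}^{j-1}h_{j-1-l}f_l\le\frac{Yh_{j-1}}2\sum_{l\ge1}\big[(2l+2)r^{l+1}+(2l+3)r^{l+2}\big]\le\frac7{12}Yh_{j-1}.$$
Relation (13) now gives $Y\le y_1+\frac7{12}Y$, that is, $Y\le\frac{12}5y_1$. Taking $j=N$ in (13) and using $y_1\le2\mathcal T$, we get
$$1-\beta\le h_{N-1}\big(y_1+\tfrac7{12}Y\big)\le\tfrac{24}5h_{m-2}\mathcal T.$$
The claim follows because $\beta\le\beta_*<1/5$. ∎

**Proposition 4.** Let $m\ge6$, and consider the scalar game $J_i=x_i^2/2$. There is a $\beta\in(\beta_*,b_{m-2}(w))$ such that, for all step-sizes, DNE-HB has a nonzero periodic trajectory on the wheel.

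*Proof.* We first find a nonzero solution of the homogeneous version of (12), in which the term $1-\beta$ is dropped, with $y_0=0$ and $y_j=0$ for $j\ge N$.

For $\beta\in[\beta_*,b_{m-2}(w)]$, write $\rho=\sqrt\beta$ and $w+\beta=2\rho\cos\theta$. Here $0\le\theta\le\pi/(N-1)$ and $\rho\le\sqrt{b_4(1/3)}<0.3$. With $y_j=\rho^j\varphi_j$, the homogeneous equation reads
$$\varphi_{j-1}=2\cos\theta\,\varphi_j-\varphi_{j+1}+\eta_j,\qquad\eta_j=\tfrac{1-w}2\big(\rho^{j+1}\varphi_{2j+2}+\rho^{j+2}\varphi_{2j+3}\big).$$
Solve it backward from $\varphi_{N-1}=1$ and $\varphi_j=0$ for $j\ge N$. Then $\varphi_0$ is continuous in $\beta$. With $U_t=\sin(t\theta)/\sin\theta$, read as $t$ when $\theta=0$, we have
$$\varphi_j=U_{N-j}+\sum_{l=j+1}^{N-1}U_{l-j}\eta_l,\qquad0\le j\le N.\tag{14}$$

At $\beta=\beta_*$, downward induction shows that all terms in (14) are nonnegative. Hence $\varphi_0\ge N>0$.

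At $\beta=b_{m-2}(w)$, we have $\theta=\pi/(N-1)$, so $U_{N-j}=U_{j-1}$. Recall that $|U_t|\le|t|$. If $|\varphi_l|\le l$ for all $l>j$, then (14) gives
$$|\varphi_j-U_{j-1}|\le\Big(1+\frac{5\rho}4\Big)\sum_{l\ge1}l(l+1)\rho^{l+1}=\Big(1+\frac{5\rho}4\Big)\frac{2\rho^2}{(1-\rho)^3}<\frac34.$$
Downward induction yields $|\varphi_j|\le j$ for all $j\ge1$, and then $\varphi_0<U_{-1}+3/4<0$. Thus $\varphi_0=0$ at some intermediate $\beta$.

Fix this $\beta$ and the corresponding $y$. At all times, give the agent of age $j$ the $m$-th block $c_1+c_2y_j$, give the hub the action $c_3$, and set all other blocks to zero. The updates (11) of the ages $j<N$ hold for all $(c_1,c_2,c_3)$. The updates of age $N$ and of the hub impose two homogeneous linear equations on these three numbers, so a nonzero solution exists. Since $y_N=0\ne y_{N-1}$, the resulting $N$-periodic trajectory is nonzero. ∎

We can now answer the worst-case part of the question.

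**Theorem 2.** Let $m\ge6$ and $0<w\le1/3$.

(a) Let $0\le\beta<\beta_*$, and put
$$r=\frac{w+\beta+\sqrt{(w+\beta)^2-4\beta}}2.$$
There are $c,C>0$, depending only on $w$ and $\beta$, such that every game satisfying Assumption 1 has
$$c\,r^{-m}\le\mathcal T^\star(w,\beta)\le C\kappa\,r^{-m}.$$

(b) The momentum limit satisfies $b_{m+2}(w)\le\hat\beta_m(w)<b_{m-2}(w)$. In particular,
$$\hat\beta_m(w)=\big(1-\sqrt{1-w}\big)^2\Big(1+\frac{\pi^2}{m^2\sqrt{1-w}}+O(m^{-3})\Big).$$

*Proof.* (a) Since $\beta<\beta_*$, we have $r_-<r$. Relation (4) gives $h_{m-2}\le r^{m-1}/(r-r_-)$, so Proposition 3 proves the lower bound.

For the upper bound, choose $\epsilon\in(0,1)$ with $\beta\le b_\infty((1-\epsilon)w)$, and take $\alpha_i=\epsilon/L_1$. Theorem 1 and (4) give $\mathcal T\le360\kappa/(\epsilon r^{m-1})$ on every admissible network.

(b) If $b<b_{m+2}(w)$, then (8) holds for all momenta in $[0,b]$ once $\bar\alpha$ is small. Hence $b$ is safe. Proposition 4 gives the upper bound. The expansion follows from $\cos(\pi/\ell)=1-\pi^2/(2\ell^2)+O(\ell^{-4})$ and
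$$\frac{d}{dx}\log\big(x-\sqrt{x^2-w}\big)^2=-\frac2{\sqrt{x^2-w}}.\qquad∎$$

**Remark 3.** The polynomial $x^2-wx+\beta(1-x)$ increases with $\beta$ for $x<1$. Its larger root $r$ therefore decreases strictly from $w$ to $1-\sqrt{1-w}$ as $\beta$ runs through $[0,\beta_*]$. For bounded $\kappa$, every fixed $\beta\in(0,\beta_*)$ multiplies the worst-case time constant by $\Theta((w/r)^m)$.

### C. Speedup and Slowdown on Individual Networks

Momentum changes the speed at which information moves from agent to agent. On a rotating network, a small change in this speed can reverse the drift relative to the pattern of weights. We build a ring with two halves. If their drifts agree, information circulates. If they are opposed, it is trapped.

**Theorem 3.** Let $-1/20\le\beta'<\beta''\le1/20$. For every even $m\ge8$, there is a rotating network satisfying Assumption 2 with $w=1/(2m-2)$ such that the following holds for every game satisfying Assumption 1 and every common momentum $\beta\in[0,1/20]$.

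(a) If $\beta\in(\beta',\beta'')$, then $\mathcal T\ge c\,e^{cm}$ for all step-sizes.

(b) If $\beta\notin[\beta',\beta'']$ and $\alpha_i=1/(10L_1)$ for all $i$, then DNE-HB converges geometrically and $\mathcal T\le C\kappa m^2$.

The constants $c,C>0$ depend only on $\beta,\beta',\beta''$.

*Proof.* Put $\omega_j=(1-\beta')/2$ for $j\le m/2$, and $\omega_j=(1-\beta'')/2$ for $j>m/2$. Thus $\omega_j\in[19/40,21/40]$. Define the weights as follows.

- An age $j$ with $2\le j\le N-2$ gives weight $1-\omega_j$ to itself and $\omega_j$ to age $j+2$.
- An age $j\in\{1,N-1,N\}$ gives weight $1/2$ to itself, $1/4$ to age $j+2$ modulo $N$, and $1/4$ to the hub.
- The hub gives weight $1/2$ to itself and $1/(2N)$ to every other agent.

Since $N$ is odd, steps of size two visit all ages. Hence Assumption 2 holds.

(a) Assume $\mathcal T<\infty$, and put $\Delta_j=\zeta_{j+1}-\zeta_j$ in Lemma 4. Then $|\Delta_j|\le2\mathcal T$, and
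$$(1-\omega_j)\Delta_j-\omega_j\Delta_{j+1}-\beta\Delta_{j-1}=1-\beta,\qquad2\le j\le N-2.\tag{15}$$
Define $\gamma_N=1$ and, for $j=N-1,\dots,2$,
$$\gamma_j=\frac{\omega_{j-1}}{1-\omega_j-\beta\gamma_{j+1}}.$$
By induction, the denominators lie in $[3/8,21/40]$ and $\gamma_j\in[1/2,2]$.

Within either half of the ring, this recursion iterates $F(x)=\omega/(1-\omega-\beta x)$, where $\omega$ is the value of $\omega_j$ on that half. The map $F$ is a contraction of $[1/2,2]$ with constant below $1/5$. Its fixed point minus one has the sign of $F(1)-1$, which is the sign of $2\omega-1+\beta$. The fixed point therefore exceeds one on the first half and is below one on the second.

Define positive numbers $q_j$ by $q_{m/2}=1$ and $q_j/q_{j-1}=\gamma_j$. Apart from a number of indices bounded independently of $m$, these ratios are uniformly above one on the first half and uniformly below one on the second. Hence
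$$q_1+q_2+q_{N-2}+q_{N-1}\le C_1e^{-c_1m},$$
with $c_1,C_1>0$ depending only on $\beta,\beta',\beta''$.

By construction, $(1-\omega_j)q_j=\omega_{j-1}q_{j-1}+\beta q_{j+1}$. Multiplying (15) by $q_j$ and summing therefore leaves only boundary terms:
$$(1-\beta)\sum_{j=2}^{N-2}q_j=\omega_1q_1\Delta_2-\beta q_2\Delta_1+\beta q_{N-1}\Delta_{N-2}-\omega_{N-2}q_{N-2}\Delta_{N-1}.$$
The left side is at least $19/20$, and the right side is at most $2\mathcal TC_1e^{-c_1m}$. This proves (a).

(b) Fix $i$. Since $\epsilon_i=1/10$, the matrices defining $\mathcal L_i$ have diagonal entries of at least $2/5$. Consider $\psi^{s-1}=0$ and $\psi^{s+t}=4^{-t}\mathbf e_j$. Its residuals satisfy $p^0\ge\beta\mathbf e_j$ and, for $t\ge1$,
$$p^t\ge4^{-t}\big(\tfrac25-3\beta-\tfrac14\big)\mathbf e_j\ge0.$$
The induction following (9) shows that $\mathcal L_i$ is order-preserving.

Let $\delta$ be the distance from $\beta$ to $[\beta',\beta'']$, and let $R=N/\delta\ge1$. Define $\chi^k\in\mathbb R^m$ to be zero at the hub and $\pm j/\delta$ at the agent of age $j$. We take the plus sign if $\beta<\beta'$ and the minus sign if $\beta>\beta''$. At ages $2\le j\le N-2$, the entry of $(\mathcal L_0\chi)^k$ is
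$$\pm(1-2\omega_j-\beta)/\delta\ge1.$$
All other entries are at least $-(2+2\beta)R\ge-3R$.

Now set $u^k=\chi^k-16R\,\mathbf e_m-24NR\,\mathbf e_i$. The vector $(\mathcal L_0(-\mathbf e_l))^k=W_k\mathbf e_l-\mathbf e_l$ is nonnegative outside row $l$. Outside row $i$, the entries of $(\mathcal L_iu)^k$ are therefore bounded below by:

- $1$ at ages $2,\dots,N-2$;
- $-3R+4R\ge1$ at ages $1$, $N-1$ and $N$;
- $-3R-8R+12R\ge1$ at the hub.

Also $\|u^k\|_\infty\le Z:=41NR$, so the entry in row $i$ is at least $-3Z$. Thus $\mathcal L_iu\ge\mathbf 1-4Z\mathbf e_i$. By (5) and Lemma 2(b),
$$\tau_i^k\le u^k-G_i(k,0)u^0+G_i(k,1)\boldsymbol\beta u^{-1}+4Z\sum_{s=1}^kG_i(k,s)\mathbf e_i\le44Z\,\mathbf 1.$$
Hence $\bar\tau=O(m^2/\delta)$, and Proposition 1 proves (b). ∎

**Remark 4.** Fix any $\beta\in(0,1/20)$. If $\beta'<0<\beta''<\beta$, the method without momentum has an exponential time constant for all step-sizes, while DNE-HB with momentum $\beta$ achieves $O(\kappa m^2)$. If $0<\beta'<\beta<\beta''$, the two methods exchange roles.

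## VI. Numerical Results

We evaluate the formulas of Theorem 2 for $w=1/3$, where $\beta_*\approx0.0337$. The table gives the base $1/r$ of the worst-case time constant.

| $\beta$ | $0$ | $0.01$ | $0.02$ | $0.03$ | $\beta\uparrow\beta_*$ |
|---|---|---|---|---|---|
| $1/r$ | $3$ | $3.21$ | $3.54$ | $4.23$ | $5.45$ |

For $m=20$, Theorem 2(b) gives $0.0345<\hat\beta_{20}(1/3)<0.0350$. The experiments in [1] use $20$ agents and $\beta=0.5$. That value works on the instances sampled there, but it lies far outside the range that is safe on all admissible networks.

## VII. Conclusions and Future Work

For diagonally dominant games, any fixed positive momentum below $\beta_*$ makes DNE-HB exponentially slower in the worst case, and we have identified the exact exponent. The safe range of momenta extends beyond $\beta_*$ by a relative amount of order $m^{-2}$, with an explicit constant. On particular networks, a small momentum gives an exponential speedup that no choice of step-sizes can replace.

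The exact position of $\hat\beta_m(w)$ between $b_{m+2}(w)$ and $b_{m-2}(w)$ remains open, as does the order of the time constant near that limit. It would also be useful to know whether agents can detect, from local information, when momentum is helping.

## References

[1] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Geometric convergence of distributed heavy-ball Nash equilibrium algorithm over time-varying digraphs with unconstrained actions," arXiv:2303.16385, 2023.

[2] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Distributed Nash equilibrium seeking over time-varying directed communication networks," arXiv:2201.02323, 2022.

[3] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," *IEEE Control Syst. Lett.*, vol. 5, no. 2, pp. 499–504, 2021.

[4] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," in *Proc. IEEE Conf. Decis. Control*, 2020, pp. 3555–3560.

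[5] D. T. A. Nguyen, M. Bianchi, F. Dörfler, D. T. Nguyen, and A. Nedić, "Nash equilibrium seeking over digraphs with row-stochastic matrices and network-independent step-sizes," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[6] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[7] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[8] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817, 2023.

[9] P. Lin, W. Ren, and H. Gao, "Distributed velocity-constrained consensus of discrete-time multi-agent systems with nonconvex constraints, switching topologies, and delays," arXiv:2003.01849.

[10] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

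[11] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world," in *Proc. ICALP*, 2008.

[12] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," arXiv:1104.0454, 2011.

[13] L. Boczkowski, Y. Peres, and P. Sousi, "Sensitivity of mixing times in Eulerian digraphs," arXiv:1603.05639, 2016.
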